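\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\I}{\mathcal{I}}
\newcommand{\IR}{\mathcal{I}_{\mathcal{R}}}
\newcommand{\Ilin}{\mathcal{I}_{\mathcal{R}}^{\mathsf{lin}}}
\newcommand{\runin}[1]{\par\smallskip\noindent\textbf{#1}\ }

\title{Short Proofs for Deletion-Based Inconsistency Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When is it hard to compute the cheapest way of making a database consistent by deleting tuples? For a single equality-generating dependency with two binary atoms, Livshits et al.\ showed that the problem is NP-hard if the atoms form a chain $R(x_1,x_2),R(x_2,x_3)$ and two different variables are equated, and is in polynomial time otherwise. We give a short proof of this dichotomy. The reduction writes one directed triangle for each triple of a set-splitting instance, and needs neither weights nor auxiliary values. All tractable cases follow from one partition of the database into independent blocks. We also shorten the proof of their second theorem: for fixed denial constraints and tuple deletions, the linear relaxation of the repair cost is computable in polynomial time and satisfies positivity, monotonicity, progression, and weighted continuity between inconsistent databases, with a constant that depends on the constraints.
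\end{abstract}

\section{Introduction}\label{sec:intro}

A database that violates its integrity constraints may be almost correct or far from it. One way to tell the difference is to ask how much must be deleted before the constraints hold~\cite{Bertossi}. Livshits, Kochirgan, Tsur, Ilyas, Kimelfeld and Roy~\cite{LKTIKR} studied this measure, denoted $\IR$, and established two theorems. The first classifies the complexity of $\IR$ for one Equality-Generating Dependency (EGD) with two binary atoms. The second states that, for Denial Constraints (DCs), the linear relaxation $\Ilin$ is tractable and has four properties that one would want of an inconsistency measure.

We reprove both theorems in full. Most of the saving is in the dichotomy, whose original proof takes four lemmas. One of them reduces from MaxCut, using two auxiliary values, two levels of cost, an exchange argument that normalizes a repair, and a count in each direction. The other three go through the tractable EGDs by their shape, each with several subcases. The following example contains the only gadget that we need.

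\begin{example}\label{ex:triangle}
Consider the \emph{triangle} $\{R(a,b),R(b,c),R(c,a)\}$, with unit costs, and the EGD
\[R(x_1,x_2),R(x_2,x_3)\Rightarrow x_1=x_3.\]
Every two of the three tuples are in conflict, so $\IR=2$ and $\Ilin=3/2$. Now color $a,b,c$ red and blue, and keep the tuples that lead from red to blue. One tuple is kept if both colors appear, and none is kept otherwise.\qed
\end{example}

\runin{Contributions.} The theorems are those of~\cite{LKTIKR}; our contribution is in the proofs.

\textbf{(1) Hardness from triangles alone:} We reduce from set splitting by writing one triangle per triple. The same database works for all three nontrivial conclusions of a chain. It has unit costs, and correctness needs no exchange argument (Lemma~\ref{lem:hard}).

\textbf{(2) One partition for the tractable EGDs:} Unless the EGD is a chain, each relevant tuple has a single key, and conflicts occur only between tuples of the same key. The best repair for each key is then picked from an explicit list (Lemma~\ref{lem:easy}). Self-joins and repeated variables need no separate treatment.

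\textbf{(3) One inequality for the relaxation:} Positivity, progression and weighted continuity of $\Ilin$ are read off a single two-sided bound. The gain here is more modest, since both estimates occur in~\cite{LKTIKR}; we derive them from one identity and use them for all three properties.

\runin{Other related work.} The closest hardness results concern \emph{resilience}, the number of deletions needed to falsify a query. For the query $R(x,y),R(y,z)$, Freire et al.~\cite{FGIM} reduce from 3SAT with variable and clause gadgets. Amarilli et al.~\cite{AGMMM} reduce from vertex cover with an edge gadget and a lemma on covers of subdivided graphs. Bodirsky and Semani\v{s}inov\'a~\cite{BS} use valued constraint satisfaction to classify all unions of conjunctive queries over one binary relation, under bag semantics. These works do not treat disequalities, which are needed to express the violation of an EGD.

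It is folklore that a set of arcs has no walk of length two exactly when it lies in a directed cut (see~\cite{CE} for the related link with line digraphs). Replacing every edge of a graph by two opposite arcs therefore reduces MaxCut to the chains with conclusion $x_1=x_2$ or $x_2=x_3$. That argument breaks down for $x_1=x_3$, where a repair may keep both arcs of an edge. Opposite arcs do no harm in our reduction.

Several ingredients are borrowed. One triangle per clause is the device of the textbook reduction from not-all-equal satisfiability to MaxCut~\cite{Papadimitriou}. Deligkas et al.~\cite{DEGNY} start from set splitting to prove hardness of digraph partition problems, and Miao et al.~\cite{MCLGL} use three mutually conflicting tuples per clause for functional dependencies. On the tractable side, blocks and a choice among three kinds of repair are used in~\cite{LKTIKR} for two \emph{different} relation symbols. Our point is that, with suitable keys and labels, this idea makes the two lemmas on self-joins unnecessary.

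\smallskip
Sections~\ref{sec:prelim} and~\ref{sec:measures} set up the definitions, Section~\ref{sec:results} states and illustrates the two theorems, and Section~\ref{sec:conclusions} concludes. The complete proofs are in Appendices~\ref{app:egd} and~\ref{app:lin}.

\section{Preliminaries}\label{sec:prelim}

We work in the model of~\cite{LKTIKR}, with lighter notation.

\runin{Relational model.} A \emph{fact} has the form $R(c_1,\dots,c_k)$ for a relation symbol $R$ and values $c_i$. A \emph{tuple} is a fact together with an identifier, and a \emph{database} is a finite set of tuples with distinct identifiers. A database may thus hold several copies of a fact.

A DC has the form $\forall\vec x\,\neg[\varphi(\vec x)\wedge\psi(\vec x)]$, where $\varphi$ is a nonempty conjunction of relational atoms and $\psi$ is a conjunction of comparisons on the variables of $\varphi$. An EGD is a DC of the form $\varphi(\vec x)\Rightarrow y=z$, with the quantifiers left implicit. We take $y$ and $z$ to be different variables, since otherwise every database is consistent. The arguments of the atoms of an EGD are variables, possibly repeated; a remark in Appendix~\ref{app:egd} covers constants as well.

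A database is \emph{consistent} with a finite set $\Sigma$ of DCs if it satisfies all of them. The notation $\Sigma'\models\Sigma$ means that consistency with $\Sigma'$ implies consistency with $\Sigma$.

\runin{Repair system.} The only operation is the deletion of a tuple $f$ from a database $D$. It has a positive rational cost $\kappa_f$, given with $D$, and its result is written $D-f$. This is the subset system $\mathcal{R}_\subseteq$ of~\cite{LKTIKR}.

\runin{Complexity.} All bounds refer to data complexity, so $\Sigma$ is fixed. The proofs use two classical results. First, a linear program with rational coefficients can be solved in polynomial time~\cite{Khachiyan}. Second, \emph{set splitting} is NP-complete~\cite{Lovasz}: given a family of three-element sets (\emph{triples}), decide whether the elements can be colored red and blue so that every triple has both colors.

\section{Inconsistency Measures and Their Properties}\label{sec:measures}

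\runin{Minimum repair measure $\IR$.} The value $\IR(\Sigma,D)$ is the least total cost of a set of tuples whose deletion leaves $D$ consistent.

\runin{Relaxed measure $\Ilin$.} The value $\Ilin(\Sigma,D)$ is the minimum of $\kappa\cdot x=\sum_{f\in D}\kappa_fx_f$ over all $x\in[0,1]^D$ such that
\begin{equation}\label{eq:lp}
\sum_{f\in E}x_f\ge1\qquad\text{for every minimal inconsistent }E\subseteq D.
\end{equation}

\runin{Properties.} For a measure $\I$ and a tuple $f\in D$, define the \emph{rate} of $f$ by
\[r(f,D)=\bigl(\I(\Sigma,D)-\I(\Sigma,D-f)\bigr)/\kappa_f.\]
For deletions, the four properties of~\cite{LKTIKR} read as follows.
\begin{itemize}
\item \emph{Positivity:} $\I(\Sigma,D)>0$ for every inconsistent $D$.
\item \emph{Monotonicity:} if $\Sigma'\models\Sigma$, then $\I(\Sigma,D)\le\I(\Sigma',D)$.
\item \emph{Weighted $\delta$-continuity:} for all inconsistent $D_1,D_2$ and every $f_1\in D_1$, some $f_2\in D_2$ has $r(f_2,D_2)\ge r(f_1,D_1)/\delta$.
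\item \emph{Progression:} every inconsistent $D$ has a tuple of positive rate.
\end{itemize}
As in the proof given in~\cite{LKTIKR}, continuity compares inconsistent databases, and $\delta$ may depend on $\Sigma$. Both conventions are necessary for $\Ilin$: all rates in a consistent $D_2$ are zero, and Example~\ref{ex:tight} below rules out a universal $\delta$.

\section{Hard and Tractable Measures}\label{sec:results}

\subsection{Computational Complexity}

Call an EGD a \emph{chain} if, up to the order of its atoms, it is
\[R(x_1,x_2),R(x_2,x_3)\Rightarrow x_i=x_j\]
for three distinct variables $x_1,x_2,x_3$ and $i\ne j$.

\begin{example}\label{ex:egds}
The EGD of Example~\ref{ex:triangle} is a chain. A tuple $R(a,b)$ joins through $b$ as the first atom and through $a$ as the second, so conflicts can spread across the database.

In contrast, under $R(x,y),R(x,z)\Rightarrow y=z$ the same tuple joins through $a$ in either role, and each value of $a$ can be handled on its own. Under $R(x,x),R(y,z)\Rightarrow x=y$ there is no join variable. A set of $R$-tuples is then consistent exactly when it has no tuple of the form $R(a,a)$ or all its tuples have the same first value.\qed
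\end{example}

This contrast accounts for the whole classification.

\begin{theorem}[{\cite[Theorem~1]{LKTIKR}}]\label{thm:egd}
Let $\Sigma=\{\sigma\}$, where $\sigma$ is an EGD with two binary atoms, and let repairs be by tuple deletion. If $\sigma$ is a chain, then $\IR(\Sigma,D)$ is NP-hard to compute, even for unit costs. Otherwise, it is computable in polynomial time for arbitrary costs.
\end{theorem}

The proof is in Appendix~\ref{app:egd}. It also covers a repeated variable within a self-join, as in the last EGD of Example~\ref{ex:egds}, a shape that the lemmas of~\cite{LKTIKR} do not list.

\subsection{The Linear Relaxation}

The next example shows the best continuity constant that one can hope for.

\begin{example}\label{ex:tight}
Take the DC with $d$ atoms that forbids $d$ different values in a unary relation, and a database of $n$ different facts with unit costs. If $n<d$, then $\Ilin=0$. If $n\ge d$, then $\Ilin=n/d$: the constant vector $1/d$ is feasible, and averaging the inequalities~\eqref{eq:lp} shows that it is optimal. So every rate is $1$ when $n=d$, and every rate is $1/d$ when $n=d+1$. Weighted $\delta$-continuity therefore requires $\delta\ge d$.\qed
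\end{example}

\begin{theorem}[{\cite[Theorem~2]{LKTIKR}}]\label{thm:lin}
For finite sets $\Sigma$ of DCs and repairs by tuple deletion:
\begin{enumerate}
\item $\Ilin$ has the properties of positivity, monotonicity, progression and weighted $d$-continuity, where $d$ is the largest number of relational atoms in a DC of $\Sigma$;
\item for each fixed $\Sigma$, the value $\Ilin(\Sigma,D)$ is computable in polynomial time.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:lin}, rests on the observation that deleting a tuple has the same effect on the linear program as setting its cost to zero.

\section{Concluding Remarks}\label{sec:conclusions}

For an EGD with two binary atoms, the complexity of deletion repairs is decided by whether one tuple can have two different keys. If it can, triangles encode set splitting. If it cannot, the database falls apart into blocks with few candidate repairs each. For wider atoms a tuple can have two keys in many more ways, and our argument does not classify those EGDs.

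\appendix

\section{Proof of Theorem~\ref{thm:egd}}\label{app:egd}

Each side of the dichotomy is one lemma. Hardness comes first.

\begin{lemma}\label{lem:hard}
If $\sigma$ is a chain, then $\IR(\{\sigma\},D)$ is NP-hard to compute for unit costs.
\end{lemma}

\begin{proof}
Given $m$ triples, let $D$ have three tuples $R(a,b),R(b,c),R(c,a)$ for each triple $\{a,b,c\}$, so $3m$ tuples in all. Whatever the conclusion of $\sigma$ is,
\begin{equation}\label{eq:path}
R(u,v)\text{ and }R(v,w)\text{ violate $\sigma$ whenever $u,v,w$ are distinct.}
\end{equation}
Hence a consistent subset keeps at most one tuple of each triangle, and $\IR(\{\sigma\},D)=2m$ if and only if some consistent subset meets every triangle. We show that this happens exactly when the triples can be split.

Given a splitting, keep the tuples $R(u,v)$ with $u$ red and $v$ blue. Every triangle has such a tuple. The premise of $\sigma$ never holds among them, as $x_2$ would have to be both blue and red.

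Conversely, take a consistent subset that meets every triangle. Whenever it contains both $R(u,v)$ and $R(v,u)$, discard all copies of one of these two facts. Every triple still contains both values of some remaining fact. As $D$ has no fact $R(v,v)$, it now follows from~\eqref{eq:path} that no value occurs in both columns. Color the values of the first column red and all others blue. Every remaining fact has both colors, and hence so does every triple.
\end{proof}

The second lemma handles every other EGD.

\begin{lemma}\label{lem:easy}
If $\sigma$ is an EGD $A,B\Rightarrow y=z$ with binary atoms $A$ and $B$, and $\sigma$ is not a chain, then $\IR(\{\sigma\},D)$ is computable in polynomial time.
\end{lemma}

\begin{proof}
Let $X$ be the set of variables common to $A$ and $B$. Call $f$ an \emph{$A$-tuple} if its fact is the image of $A$ under an assignment $\alpha_f$ to the variables of $A$, and define \emph{$B$-tuples} and $\beta_f$ likewise. A \emph{violation} is an $A$-tuple $f$ and a $B$-tuple $g$, possibly equal, such that $\alpha_f$ and $\beta_g$ agree on $X$ and together give $y$ and $z$ different values. Tuples of neither kind can be ignored.

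\emph{Keys.} Give an $A$-tuple $f$ the set of values $\alpha_f(X)$ as its \emph{key}, and give a $B$-tuple $f$ the key $\beta_f(X)$. A tuple of both kinds gets the same key twice. Indeed, for $|X|=0$ the key is empty, and for $|X|=2$ it is the set of values of the tuple. For $X=\{x\}$, the variable $x$ has a common position in $A$ and $B$, since otherwise the atoms are $R(u,x)$ and $R(x,w)$ with $u,x,w$ distinct, and $\sigma$ is a chain.

The keys thus partition the tuples into \emph{blocks}, and every violation lies within a block. It suffices to find a consistent subset of largest total cost in each block $K$. If $|X|=2$, then $K$ has at most four different facts, and we try every set of them, keeping all copies of the chosen facts. So assume $|X|\le1$. Then $\alpha_f$ and $\beta_g$ agree on $X$ for every $A$-tuple $f$ and $B$-tuple $g$ of $K$.

\emph{Labels.} Name the atoms so that $y$ occurs in $A$. Give each $A$-tuple $f$ a label $p(f)$ and each $B$-tuple $g$ a label $q(g)$; a tuple of both kinds gets two labels. If $z$ occurs in $B$, let $p(f)=\alpha_f(y)$ and $q(g)=\beta_g(z)$. Otherwise, let $p(f)$ be the truth value of $\alpha_f(y)=\alpha_f(z)$, and let $q(g)=\mathrm{true}$. Either way, $(f,g)$ is a violation in $K$ exactly when $p(f)\ne q(g)$.

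Consequently, a subset of $K$ is consistent if and only if it has no $A$-tuple, or has no $B$-tuple, or has all its labels equal. An optimal subset is therefore among the following consistent ones: $K$ without its $A$-tuples; $K$ without its $B$-tuples; and, for each label $\ell$ that occurs in $K$, the tuples all of whose labels equal $\ell$. There are at most $2|K|+2$ candidates, and we take the best.
\end{proof}

Lemmas~\ref{lem:hard} and~\ref{lem:easy} prove the theorem. The next two remarks show that it is robust to changes in the model.

\runin{Remark (no duplicates).} Set splitting stays NP-complete when every two triples share at most one element~\cite{DD}. On such instances the database of Lemma~\ref{lem:hard} has no repeated fact, so hardness holds also for unweighted databases without duplicates.

\runin{Remark (constants).} If atoms may contain constants, the proof of Lemma~\ref{lem:easy} applies unchanged, except to $R(c,x),R(x,w)\Rightarrow x=w$ for a constant $c$, and to its mirror image. For this EGD take the cheaper of two options. If $R(c,c)$ is present and kept, then every $R(c,b)$ with $b\ne c$ must be deleted, and this suffices. If it is absent or deleted, then no $R(c,b)$ is the second tuple of a violation. We may then stop counting these tuples as $B$-tuples, so that each tuple has one key and the proof applies.

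\section{Proof of Theorem~\ref{thm:lin}}\label{app:lin}

\begin{proof}
A minimal inconsistent set has between $1$ and $d$ tuples. So the program~\eqref{eq:lp} is feasible and can be written down and solved in polynomial time.

Let $P(\Sigma,D)$ be its feasible region. Since $x\ge0$, this region is unchanged if~\eqref{eq:lp} is imposed on \emph{all} inconsistent subsets $E$. Hence $\Sigma'\models\Sigma$ implies $P(\Sigma',D)\subseteq P(\Sigma,D)$, which gives monotonicity.

Forgetting the coordinate $x_f$ maps $P(\Sigma,D)$ onto $P(\Sigma,D-f)$; a preimage is obtained by setting $x_f=1$. Therefore
\[\Ilin(\Sigma,D-f)=\min_{x\in P(\Sigma,D)}\,(\kappa\cdot x-\kappa_fx_f).\]
Let $x^*$ be optimal for $D$. The minimum is at most $\kappa\cdot x^*-\kappa_fx^*_f$, by taking $x=x^*$, and at least $\kappa\cdot x^*-\kappa_f$, because $x_f\le1$. That is,
\[x^*_f\le r(f,D)\le1\qquad\text{for every }f\in D.\]
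If $D$ is inconsistent, then~\eqref{eq:lp} forces $x^*_f\ge1/d$ for some $f$. So no rate exceeds $1$, and every inconsistent database has a tuple $f$ of rate at least $1/d$. This gives weighted $d$-continuity and progression. It also gives positivity, since $\Ilin(\Sigma,D)>\Ilin(\Sigma,D-f)\ge0$.
\end{proof}

\end{document}
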